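# When feasibility makes the value function Lipschitz

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual sufficient conditions for Lipschitz continuity of the value function include a linear error bound for the constraints. We determine, in two settings, when it is enough that the problem stays feasible for all nearby parameters. For convex systems on a compact set with $C^{1,1}$ data, an error bound of order $\theta$ that is uniform in the parameter makes the value function Hölder continuous with exponent $\theta/(1-\theta)$ if $\theta<1/2$, and Lipschitz if $\theta>1/2$. For $\theta=1/2$ the sharp modulus is $t\log^2(1/t)$, but the logarithm disappears for semialgebraic systems with $C^{1,1}$ coefficients. For semialgebraic classes of conic systems that are closed under relaxation, this square-root bound is also necessary. For smooth nonconvex inequality and semidefinite constraints, persistence of a feasible point implies the Aubin property under every $C^2$ perturbation if and only if the abnormal multipliers satisfy a strong second-order condition. The sufficient conditions have directional versions. For inequality constraints that satisfy this condition at a unique, persistent, degenerate solution, we compute the directional derivative of the value function. We also compute its directional subdifferential in every direction for which a tangent program has more than one feasible point.

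## 1. Introduction

We study the family of optimization problems
$$(P_x)\qquad \min_{y\in Y}\ f(x,y)\quad\text{s.t.}\quad P(x,y)\in\Gamma ,$$
with parameter $x\in\mathbb R^n$. Here $f$ is locally Lipschitz, $P:\mathbb R^{n+m}\to\mathbb R^p$ is continuous, $\Gamma$ is closed, and $Y$ is closed and convex. We take $Y=\mathbb R^m$ unless we say otherwise. The feasible map, the value function and the solution map are
$$\mathcal F(x):=\{y\in Y\mid P(x,y)\in\Gamma\},\qquad V(x):=\inf_{y\in\mathcal F(x)}f(x,y),\qquad S(x):=\operatorname*{argmin}_{y\in\mathcal F(x)}f(x,y).$$

A basic question of sensitivity analysis is whether $V$ is Lipschitz. Gauvin and Dubeau [10] proved that it is under compactness and the Mangasarian–Fromovitz constraint qualification (MFCQ). MFCQ can be replaced by a constant rank condition [16] or by Robinson stability [3, 13], and Rockafellar [22] used second-order conditions to discard some abnormal multipliers. Bai and Ye [4] gave a criterion for Lipschitz continuity in a prescribed direction. For smooth data it allows nonzero abnormal multipliers $\lambda$ with $\nabla_xP^T\lambda=0$, but it requires metric subregularity, that is, a linear error bound in $(x,y)$. Directional subdifferentials of $V$ in Asplund spaces are studied by Mao and Ye [19].

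Without a linear error bound one expects only Hölder estimates [7, 12, 24]. The standard example is to minimize $y$ subject to $y^2\le x$, for which $V(x)=-\sqrt x$. That problem, however, is infeasible for $x<0$. Many models are feasible for every parameter by construction, for instance those with relatively complete recourse.

Feasibility on both sides changes the picture. If the constraint is $y^2\le a(x)$, with $a\ge0$ of class $C^{1,1}$ near $\bar x$, then $V=-\sqrt a$ is Lipschitz by Glaeser's inequality [14]. When $a(\bar x)=0$ there is no Lagrange multiplier and metric subregularity fails, so the results above do not explain this. Similar effects are known for matrix square roots [9, 20] and for real-rooted polynomials [8]. In optimization, the Robinson–Ursescu theorem [21, 26] derives Lipschitz behavior from feasibility, but only when the graph of $\mathcal F$ is convex.

In this paper we ask when feasibility can replace a constraint qualification without joint convexity. We prove the following results.

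- **Convex systems with $C^{1,1}$ data and compact $Y$.** A uniform error bound of order $\theta$ obviously gives Hölder exponent $\theta$. We find the true modulus for every $\theta$ (Theorem 3.1). In particular, for semidefinite and second-order cone constraints a uniform *square-root* error bound already gives *Lipschitz* continuity. For semialgebraic classes of conic systems that are closed under relaxation, this condition is necessary and sufficient (Theorem 4.1).
- **Smooth nonconvex systems.** For inequality and semidefinite constraints we characterize, by a second-order condition at one point, when persistence of a feasible point implies the Aubin property under all $C^2$ perturbations (Theorem 4.2). Under this condition we also identify the directions in which directional persistence suffices (Theorem 3.2).
- **Exact formulas.** For inequality constraints satisfying this condition at a unique persistent solution where MFCQ fails, we compute $V'(\bar x;u)$. Unless a tangent program has only one feasible point, we also compute $\partial V(\bar x;u)$ (Theorem 4.3). The multiplier sets used in [4, 5] may be empty here.

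When MFCQ fails, the second-order condition forces the feasible point to be isolated. Theorem 4.2 shows that this is unavoidable if all perturbations are allowed. The convex results have no such restriction.

Section 2 contains definitions and two auxiliary results. Section 3 gives the sufficient conditions, together with examples showing that they are sharp. Section 4 treats special classes of problems and contains the converse statements and the formulas.

## 2. Preliminaries and preliminary results

We write $\mathbb B$, $\mathcal B$ and $\mathbb S$ for the open unit ball, the closed unit ball and the unit sphere. The tangent and normal cones of a convex set are $T_\Gamma$ and $N_\Gamma$, and $\widehat\partial$ is the regular subdifferential [23]. A map is $C^{1,1}$ if its derivative is locally Lipschitz. We write $x^k\xrightarrow{u}\bar x$ if $x^k=\bar x+t_ku^k$ with $t_k\downarrow0$ and $u^k\to u$. The constant $C$ may change from line to line.

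**Definition 2.1** (Directional Neighborhood [11]). For $\varepsilon>0$ and $0<\delta\le1$, let
$$\mathcal V_{\varepsilon,\delta}(u):=\big\{z\in\varepsilon\mathbb B\ \big|\ \big\|\,\|u\|z-\|z\|u\,\big\|\le\delta\|z\|\|u\|\big\}.$$

This set is convex, and it equals $\varepsilon\mathbb B$ when $u=0$. Since $\big\|x'/\|x'\|-x/\|x\|\big\|\le2\|x'-x\|/\|x\|$, we have
$$x+\tfrac{\delta}{4}\|x\|\,\mathcal B\subseteq\mathcal V_{\varepsilon,\delta}(u)\qquad\forall x\in\mathcal V_{\varepsilon/2,\delta/2}(u).\tag{2.1}$$
In the following definitions, the words "in direction $u$" are omitted when $u=0$.

**Definition 2.2** (Directional Continuity Properties). The map $\mathcal F$ is *Lipschitz around $\bar x$ in direction $u$* if there are $L,\varepsilon,\delta$ such that
$$\mathcal F(x)\subseteq\mathcal F(x')+L\|x-x'\|\mathcal B\qquad\forall x,x'\in\bar x+\mathcal V_{\varepsilon,\delta}(u).\tag{2.2}$$
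Directional Lipschitz continuity of $V$ is defined in the same way. In direction $u$, the map $\mathcal F$

- is *upper Lipschitz* at $\bar x$ if (2.2) holds for $x'=\bar x$;
- has the *Aubin property* at $(\bar x,\bar y)\in\operatorname{gph}\mathcal F$ if (2.2) holds with the left side intersected with a neighborhood of $\bar y$;
- is *inner semicontinuous* at $(\bar x,\bar y)$ if $\operatorname{dist}(\bar y,\mathcal F(x^k))\to0$ whenever $x^k\xrightarrow{u}\bar x$. This is what we mean by persistence of $\bar y$.

**Definition 2.3** (Directional Subdifferential, see [4]). The set $\partial V(\bar x;u)$ consists of all limits of sequences $\zeta^k\in\widehat\partial V(x^k)$ with $x^k\xrightarrow{u}\bar x$ and $V(x^k)\to V(\bar x)$.

**Definition 2.4** (Restricted Inf-compactness and Directional Solutions [3]). *Restricted inf-compactness* holds at $\bar x$ in direction $u$ if $V(\bar x)$ is finite and there are $\varepsilon,\delta$ and a compact set $\Omega_u$ such that $S(x)\cap\Omega_u\ne\emptyset$ whenever $x\in\bar x+\mathcal V_{\varepsilon,\delta}(u)$ and $V(x)<V(\bar x)+\varepsilon$. The set $S(\bar x;u)$ consists of those $y\in S(\bar x)$ that are limits of points $y^k\in S(x^k)$ with $x^k\xrightarrow{u}\bar x$.

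The passage from $\mathcal F$ to $V$ is standard.

**Proposition 2.1.** *Let restricted inf-compactness hold at $\bar x$ in direction $u$. Suppose that $S(\bar x;u)\cap\Omega_u$ is nonempty, and that $\mathcal F$ has the Aubin property at $(\bar x,y)$ in direction $u$ for each $y$ in this set. Then $V$ is Lipschitz around $\bar x$ in direction $u$.*

**Proof.** Fix $y^0\in S(\bar x;u)\cap\Omega_u$. The Aubin property at $y^0$ gives $V(x)\le V(\bar x)+C\|x-\bar x\|$ on a directional neighborhood. Hence $S(x)\cap\Omega_u\neq\emptyset$ on a smaller one.

If the assertion fails, there are $x^k,\hat x^k\in\bar x+\mathcal V_{1/k,1/k}(u)$ with $V(\hat x^k)-V(x^k)>k\|\hat x^k-x^k\|$. Choose $y^k\in S(x^k)\cap\Omega_u$, with $y^k=y^0$ if $x^k=\bar x$. A subsequence converges to some $y\in\mathcal F(\bar x)$ with $f(\bar x,y)\le V(\bar x)$, so $y\in S(\bar x;u)\cap\Omega_u$. The Aubin property at $y$ gives points of $\mathcal F(\hat x^k)$ within $L\|\hat x^k-x^k\|$ of $y^k$. Since $f$ is locally Lipschitz, this is a contradiction. ∎

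**Lemma 2.1.** *Let $\varphi:\mathbb R^{n+m}\to[0,\infty)$ be $C^1$ with $\varphi(x,y)=0$. Suppose that $\|\nabla_x\varphi\|\le L\|\nabla_y\varphi\|$ on $[x,x+h]\times(y+L\|h\|\mathcal B)$. Then $\varphi(x+h,y')=0$ for some $y'\in y+L\|h\|\mathcal B$.*

**Proof.** For $\tau>0$, Peano's theorem gives a solution on $[0,1]$ of
$$\dot y(t)=-L\|h\|\frac{\nabla_y\varphi}{\max\{\|\nabla_y\varphi\|,\tau\}},\qquad y(0)=y,$$
where the gradient is evaluated at $(x+th,y(t))$. The solution stays in $y+L\|h\|\mathcal B$. The derivative of $\varphi(x+th,y(t))$ is nonpositive when $\|\nabla_y\varphi\|\ge\tau$, and it is at most $L\|h\|\tau$ otherwise. Thus $\varphi(x+h,y(1))\le L\|h\|\tau$. Take a limit point of $y(1)$ as $\tau\downarrow0$. ∎

We use three facts about semialgebraic sets [6].

- (SA1) Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- (SA2) A positive semialgebraic function of $\rho>0$ that is unbounded as $\rho\downarrow0$ is at least $c\rho^{-\alpha}$ near $0$, for some $c,\alpha>0$.
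- (SA3) Every point in the closure of a semialgebraic set is the value at $s=0$ of an analytic curve on $(-1,1)$ that lies in the set for $s>0$.

## 3. Directional Lipschitz continuity of the value function

We begin with systems that are convex in $y$.

**Definition 3.1** (Convex System). The constraint system is *convex at $x$* if the set $\{(y,z)\in Y\times\mathbb R^p\mid P(x,y)+z\in\Gamma\}$ is convex.

This covers inequalities that are convex in $y$. It also covers the case where $P$ is affine in $y$ and $\Gamma$ is convex.

**Definition 3.2** (Uniform Error Bound). Let $0<\theta\le1$. A *uniform error bound of order $\theta$* holds at $\bar x$ in direction $u$ if there are $\kappa,\varepsilon,\delta$ such that, for all $x\in\bar x+\mathcal V_{\varepsilon,\delta}(u)$,
$$\mathcal F(x)\ne\emptyset\quad\text{and}\quad\operatorname{dist}(y,\mathcal F(x))\le\kappa\operatorname{dist}(P(x,y),\Gamma)^\theta\quad\forall y\in Y.\tag{3.1}$$

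For $\theta=1$ this is a form of Robinson stability [3, 13]. In the next theorem we write $P(x,y)=\Pi(d(x),y)$ and regard $d(x)\in\mathbb R^N$ as the vector of coefficients. One may always take $d(x)=x$.

**Theorem 3.1.** *Let $Y$ be compact, and let $P(x,y)=\Pi(d(x),y)$ with $\Pi$ and $d$ of class $C^{1,1}$. Suppose that the system is convex at every $x$ in a directional neighborhood $\bar x+\mathcal V_{\varepsilon,\delta}(u)$, and that a uniform error bound of order $\theta$ holds at $\bar x$ in direction $u$. If $u\ne0$, suppose also that $\mathcal F$ is upper Lipschitz at $\bar x$ in direction $u$.*

*(i) Assume that $\theta>1/2$, or that $\theta=1/2$ and $\Pi,\Gamma,Y$ are semialgebraic. Then $\mathcal F$ and $V$ are Lipschitz around $\bar x$ in direction $u$.*

*(ii) If $u=0$ and $\theta=1/2$, then $\mathcal F$ (in the Hausdorff distance) and $V$ have the modulus of continuity $Ct\log^2(1/t)$ near $\bar x$.*

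*(iii) If $u=0$ and $\theta<1/2$, then $\mathcal F$ and $V$ are Hölder continuous near $\bar x$ with exponent $\theta/(1-\theta)$.*

**Proof.** Since $Y$ is compact and $f$ is locally Lipschitz, it suffices to treat $\mathcal F$. Take $\bar x=0$, and let convexity and (3.1) hold on $\mathcal V:=\mathcal V_{\varepsilon,\delta}(u)$, with $\varepsilon\le1$. Let $B_0$ be a closed ball containing $d(\varepsilon\mathcal B)$. Let $M$ bound both $\|\nabla d\|$ and the Lipschitz constant of $\nabla d$ on $\varepsilon\mathcal B$.

Put $\Phi(a):=\{y\in Y\mid\Pi(a,y)\in\Gamma\}$. Let $D$ be the set of $a\in B_0$ for which this system is convex and satisfies (3.1) with the given $\kappa$ and $\theta$. For $a\in D$ and $\|\xi\|\le M$, put
$$D_s(a,\xi):=D\cap\big(a+s\xi+Ms^2\mathcal B\big).$$
If $x$ and $x+se$ lie in $\mathcal V$, with $e\in\mathbb S$, then $d(x+se)\in D_s(d(x),\nabla d(x)e)$.

*Step 1: a midpoint estimate.* Let $y\in\Phi(a)$, $0<t\le1/2$, $a_1\in D_t(a,\xi)$, $a_2\in D_{2t}(a,\xi)$ and $y_2\in\Phi(a_2)$. By Taylor's formula on $B_0\times Y$,
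$$z_0:=\Pi(a,y)-\Pi(a_1,y)=-t\nabla_a\Pi(a_1,y)\xi+O(t^2),$$
$$z_2:=\Pi(a_2,y_2)-\Pi(a_1,y_2)=t\nabla_a\Pi(a_1,y_2)\xi+O(t^2).$$
Hence $\|z_0+z_2\|\le C(t^2+t\|y_2-y\|)$. Convexity at $a_1$ gives $\Pi(a_1,\frac{y+y_2}2)+\frac{z_0+z_2}2\in\Gamma$. Applying the error bound at $a_1$ to the midpoint, we obtain
$$\operatorname{dist}(y,\Phi(a_1))\le\tfrac12\|y_2-y\|+C\big(t^2+t\|y_2-y\|\big)^\theta.\tag{3.2}$$

*Step 2: iteration for $\theta\ge1/2$.* Fix $R\ge0$. Call $(a,y,\xi,T)$ *admissible* if

- $a\in D$, $y\in\Phi(a)$, $\|\xi\|\le M$ and $0<T\le1$;
- $D_s(a,\xi)\ne\emptyset$ for all $s\in(0,T]$;
- for each $s\in[T/2,T]$, some $a'\in D_s(a,\xi)$ satisfies $\operatorname{dist}(y,\Phi(a'))\le Rs$.

For $0<\rho\le1/2$, with the convention $\sup\emptyset=0$, define
$$\sigma_R(\rho):=1+\sup\Big\{\frac{\operatorname{dist}(y,\Phi(a'))}{\rho T}\ \Big|\ (a,y,\xi,T)\text{ admissible},\ a'\in D_{\rho T}(a,\xi)\Big\}.$$
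Use (3.2) with $t=\rho T\le\rho$ and with $y_2$ nearest to $y$ in $\Phi(a_2)$, and divide by $t$. The third condition shows that $\sigma_R$ is bounded on $[1/4,1/2]$. The second gives
$$\sigma_R(\rho)\le\sigma_R(2\rho)+C\rho^{2\theta-1}\sigma_R(2\rho)^\theta\qquad(0<\rho\le1/4).\tag{3.3}$$

If $\theta>1/2$, then $\sigma_R(\rho)\le(1+C\rho^{2\theta-1})\sigma_R(2\rho)$. The product of these factors over dyadic scales converges, so $\sigma_R$ is bounded.

If $\theta=1/2$, then $\sqrt{\sigma_R(\rho)}\le\sqrt{\sigma_R(2\rho)}+C$, so $\sigma_R(\rho)\le C\log^2(1/\rho)$. The definition of $\sigma_R$ does not involve the map $d$. Hence, if $\Pi,\Gamma,Y$ are semialgebraic, so are $D$ and $\sigma_R$ by (SA1). The logarithmic bound and (SA2) then show that $\sigma_R$ is bounded.

We apply this as follows. Suppose that $e\in\mathbb S$, $T\le1$, $[x,x+Te]\subseteq\mathcal V$, $y\in\mathcal F(x)$, and $\operatorname{dist}(y,\mathcal F(x+se))\le Rs$ for $s\in[T/2,T]$. Then $(d(x),y,\nabla d(x)e,T)$ is admissible, and
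$$\operatorname{dist}(y,\mathcal F(x+te))\le t\,\sigma_R(t/T)\qquad(0<t\le T/2).\tag{3.4}$$

*Step 3: proof of (i) and (ii).* If $u=0$, apply (3.4) to $x\in\frac\varepsilon2\mathbb B$ with $T=\varepsilon/2$ and $R=4\operatorname{diam}(Y)/\varepsilon$. This proves (ii), and it proves (i) for $u=0$.

Let $u\ne0$ in (i). The same choice of $T$ and $R$ at $x=0$ gives $\mathcal F(0)\subseteq\mathcal F(x')+C\|x'\|\mathcal B$ for $x'\in\mathcal V_{\varepsilon/4,\delta}(u)$. Combine this with the upper Lipschitz property and decrease $\varepsilon$ and $\delta$. We obtain $L$ such that the Hausdorff distance between $\mathcal F(x)$ and $\mathcal F(0)$ is at most $L\|x\|$ on $\mathcal V$.

Let $x\ne x'$ lie in $\mathcal V_{\varepsilon/2,\delta/2}(u)$, and let $y\in\mathcal F(x)$. If $\|x'-x\|\ge\delta\|x\|/8$, then
$$\operatorname{dist}(y,\mathcal F(x'))\le L(\|x\|+\|x'\|)\le L(1+16/\delta)\|x'-x\|.$$
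Otherwise take $T=\delta\|x\|/4$, and let $e$ point from $x$ to $x'$. By (2.1), $[x,x+Te]\subseteq\mathcal V$. For $s\in[T/2,T]$ we have $\operatorname{dist}(y,\mathcal F(x+se))\le3L\|x\|\le24Ls/\delta$. So (3.4) applies with $R=24L/\delta$, and (i) follows.

*Step 4: proof of (iii).* For $0<t\le\varepsilon/2$, let $\omega(t)$ be the supremum of $\operatorname{dist}(y,\mathcal F(x+te))$ over $x\in\frac\varepsilon2\mathbb B$, $y\in\mathcal F(x)$ and $e\in\mathbb S$. Put $\alpha:=\theta/(1-\theta)<1$, so that $(1+\alpha)\theta=\alpha$. If $\omega(2t)\le A(2t)^\alpha$ with $A\ge1$, then (3.2) gives
$$\omega(t)\le\big(2^{\alpha-1}A+C(3A)^\theta\big)t^\alpha.$$
For large $A$ the right side is at most $At^\alpha$, and also $\omega(t)\le At^\alpha$ on $[\varepsilon/4,\varepsilon/2]$. Induction over dyadic intervals finishes the proof. ∎

**Remark 3.1.** Dyadic iteration of a midpoint inequality is the usual tool for approximately midconvex functions, where the borderline case produces one logarithm [15]. Extensions of the Robinson–Ursescu theorem to approximately convex maps are given in [17]. Here the error in (3.2) depends on the distance being estimated. This accounts for the exponent $\theta/(1-\theta)$ and for the second logarithm.

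The upper Lipschitz assumption for $u\ne0$ is necessary for the conclusion about $\mathcal F$. It is not automatic, as the constraint $y^2\le x$ with $u=1$ shows.

The next two examples show that (ii) and (iii) are sharp, and that semialgebraicity cannot be dropped from (i). In both, $f(x,y)=y$ and $\bar x=0$.

**Example 3.1.** Let $q=1/\theta>2$ and $Y=[-1,1]$, and consider the constraint $|y|^q-xy\le0$. For $0\le x\le1$ we have $\mathcal F(x)=[0,b]$, where $b=x^{1/(q-1)}$. The residual is at least $|y|^q$ for $y<0$, and at least $(y-b)^q$ for $y>b$. The case $x<0$ is symmetric, so (3.1) holds. For $x<0$ we have $V(x)=-|x|^{\theta/(1-\theta)}$.

**Example 3.2.** Let $I=[-\frac13,\frac13]$, $\phi(x)=\int_0^x\log^2|s|\,ds$, $Y=\phi(I)$, and
$$P(x,y)=(x,y,xy),\qquad\Gamma=\operatorname{co}\{(s,\phi(s),s\phi(s))\mid s\in I\}.$$
We show that $|y-\phi(x)|\le C\operatorname{dist}(P(x,y),\Gamma)^{1/2}$ on $I\times Y$. Then $\mathcal F(x)=\{\phi(x)\}$, (3.1) holds with $\theta=1/2$, and $V(x)\sim x\log^2|x|$.

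Let $r=\operatorname{dist}(P(x,y),\Gamma)$. There is a random variable $X$, with finitely many values in $I$, such that $\mathbb EX$, $\mathbb E\phi(X)$ and $\mathbb E[X\phi(X)]$ are within $r$ of $x$, $y$ and $xy$. Put $a=\mathbb EX$. Then
$$c:=\mathbb E[(X-a)(\phi(X)-\phi(a))]\le Cr.$$
Since $\phi'\in L^2$, the function $\phi$ is Hölder continuous with exponent $1/2$. So it suffices to prove
$$|\mathbb E\phi(X)-\phi(a)|\le C\sqrt c.\tag{3.5}$$

Put $T=|X-a|$ and $\tau=\mathbb ET$. We may assume $\tau>0$, and the expectations below are taken over $\{T>0\}$. Let $w\ge1$ be the root mean square of $\log(1/|s|)$ over the interval between $a$ and $X$. Then $\phi(X)-\phi(a)=(X-a)w^2$ and $c=\mathbb E[T^2w^2]$.

With $h=\max\{|a|,T\}$, the root mean square of $\log(h/|s|)$ over this interval is bounded by an absolute constant. This is clear if $T\le|a|/2$. Otherwise the interval has length at least $h/2$ and lies in $[-2h,2h]$, and the bound follows by scaling. Hence, with $\ell=\log(1/\max\{|a|,\tau\})\geq 0$ and a constant $C\ge1$,
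$$|w-\ell|\le Z:=C+|\log(T/\tau)|.$$
Since $\mathbb E(X-a)=0$, the left side of (3.5) equals $|\mathbb E[(X-a)(w^2-\ell^2)]|$. This is at most $\mathbb E[TZ(w+\ell)]$.

On $A=\{T\ge\tau/2\}$ we have $Z^4\le CT/\tau$, so $\mathbb E[Z^41_A]\le C$. Also $\ell\le2wZ$. By the Cauchy–Schwarz inequality, $A$ contributes at most $3\mathbb E[TwZ^21_A]\le C\sqrt c$. In the same way,
$$\tfrac\tau2(1+\ell)\le\mathbb E[T(1+\ell)1_A]\le3\mathbb E[TwZ1_A]\le C\sqrt c.$$
Off $A$ we have $TZ^2\le C\tau$ and $w\le\ell+Z$, so the complement contributes at most $C\tau(1+\ell)$. This proves (3.5).

We now drop convexity in $y$ and replace the error bound by a condition at one point. Let $\Gamma$ be convex, let $P$ be $C^2$, and let $\bar y\in\mathcal F(\bar x)$. Derivatives without arguments are taken at $(\bar x,\bar y)$. The cone of abnormal multipliers is
$$\Lambda^0:=\{\lambda\in N_\Gamma(P(\bar x,\bar y))\mid\nabla_yP^T\lambda=0\}.$$
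If $\Lambda^0=\{0\}$, then Robinson's constraint qualification holds and $\mathcal F$ has the Aubin property [7, Theorem 2.87]. We consider the weaker condition
$$\nabla^2_{yy}\langle\lambda,P\rangle\ \text{ is positive definite for all }\lambda\in\Lambda^0\setminus\{0\}.\tag{3.6}$$

**Theorem 3.2.** *Let $\Gamma$ be convex and let $P$ be $C^2$. Suppose that $\Lambda^0\ne\{0\}$, that (3.6) holds, and that $\mathcal F$ is inner semicontinuous at $(\bar x,\bar y)$ in direction $u$. Consider the conditions*

*(A) $\langle\lambda,\nabla_xP\,u\rangle=0$ for some nonzero $\lambda\in\Lambda^0$;*

*(B) $\nabla_yP\,v\in T_\Gamma(P(\bar x,\bar y))$ only for $v=0$.*

*Condition (A) always holds when $u=0$.*

*(i) Suppose that (A) or (B) holds. Then for every sufficiently small closed ball $W$ centered at $\bar y$, we have $\mathcal F(\bar x)\cap W=\{\bar y\}$, and the map $\mathcal F_W:=\mathcal F\cap W$ is Lipschitz around $\bar x$ in direction $u$. In particular, $\mathcal F$ has the Aubin property at $(\bar x,\bar y)$ in direction $u$.*

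*(ii) Suppose that $\Gamma$ is a cone with nonempty interior and $P(\bar x,\bar y)=0$. If neither (A) nor (B) holds, then this Aubin property fails.*

**Proof.** Take $(\bar x,\bar y)=(0,0)$. Write $\ell_\lambda:=\langle\lambda,P\rangle$ and $\zeta_\lambda:=\nabla_xP^T\lambda$. By (3.6) and compactness, there are $\gamma,\beta>0$ such that, for all small $r>0$,
$$\ell_\lambda(x',y')\ge\ell_\lambda(x,y)+\nabla\ell_\lambda(x,y)(x'-x,y'-y)+\gamma\|y'-y\|^2-\beta\|x'-x\|^2\tag{3.7}$$
on $r\mathcal B\times r\mathcal B$ whenever $\operatorname{dist}(\lambda,\Lambda^0\cap\mathbb S)\le r$. Let $W=r\mathcal B$.

If $\lambda\in\Lambda^0\cap\mathbb S$, $\|x\|\le r$ and $y\in\mathcal F_W(x)$, then $\ell_\lambda(x,y)\le\ell_\lambda(0,0)$. Therefore
$$\gamma\|y\|^2\le-\langle\zeta_\lambda,x\rangle+\beta\|x\|^2.\tag{3.8}$$
Thus $\mathcal F_W(0)=\{0\}$, and $\mathcal F_W(x)$ shrinks to $0$ as $x\to0$. By inner semicontinuity, $\mathcal F_W$ has nonempty values on some $\mathcal V_{\varepsilon,\delta}(u)$. So (3.8) gives $\langle\zeta_\lambda,u'\rangle\le0$ for all $u'$ near $u$. Hence, for each $\lambda\in\Lambda^0$,
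$$\zeta_\lambda=0\quad\text{or}\quad\langle\zeta_\lambda,u\rangle<0.\tag{3.9}$$

(i) We decrease $\varepsilon$ when needed. First we show that, for some $c>0$,
$$\emptyset\ne\mathcal F_W(x)\subseteq c\|x\|\mathcal B\qquad\forall x\in\mathcal V_{\varepsilon,\delta}(u).\tag{3.10}$$
Under (A), this follows from (3.8) and (3.9). Under (B), suppose that $y^k\in\mathcal F_W(x^k)$, $x^k\to0$ and $\|y^k\|/\|x^k\|\to\infty$. Any limit point $v$ of $y^k/\|y^k\|$ satisfies $\nabla_yP\,v\in T_\Gamma(P(0,0))$, which is impossible.

Next let $\varphi:=\frac12\operatorname{dist}(P,\Gamma)^2$, which is a $C^1$ function. We claim that, for some $L$,
$$\|\nabla_x\varphi(x,y)\|\le L\|\nabla_y\varphi(x,y)\|\qquad\text{if }\ 0\ne x\in\mathcal V_{\varepsilon/2,\delta/2}(u),\ \ \|y\|\le2c\|x\|.\tag{3.11}$$
We may assume $\varphi(x,y)>0$. Let $\lambda$ be the unit vector pointing to $P(x,y)$ from its projection onto $\Gamma$. Then $\nabla\varphi(x,y)$ is a positive multiple of $(\xi,\eta):=\nabla\ell_\lambda(x,y)$, and $\ell_\lambda\le\ell_\lambda(x,y)$ on $\operatorname{gph}\mathcal F$.

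The map $N_\Gamma$ has closed graph. So, for small $\varepsilon$, there is $\eta_0>0$ such that either $\|\eta\|\ge\eta_0$ or $\operatorname{dist}(\lambda,\Lambda^0\cap\mathbb S)\le r$. In the first case (3.11) holds because $\xi$ is bounded.

In the second case, assume $\xi\ne0$. For $0<t\le t_0:=\delta\|x\|/4$, put $x'=x+t\xi/\|\xi\|$. By (2.1) and (3.10), there is $y'\in\mathcal F_W(x')$, and $s:=\|y'-y\|\le4c\|x\|$. Now (3.7) yields
$$t\|\xi\|\le\|\eta\|s-\gamma s^2+\beta t^2.$$
If $\eta=0$, this is impossible for small $t$. If $0<\|\eta\|\le t_0$, the choice $t=\|\eta\|$ gives $\|\xi\|\le(\frac1{4\gamma}+\beta)\|\eta\|$. If $\|\eta\|>t_0$, the choice $t=t_0$ gives $\|\xi\|\le(\frac{16c}\delta+\beta)\|\eta\|$. This proves (3.11).

Finally, let $x,x+h\in\mathcal V_{\varepsilon/2,\delta/2}(u)$ and $y\in\mathcal F_W(x)$. If $(L+2c)\|h\|<c\|x\|$, then (3.11) holds on $[x,x+h]\times(y+L\|h\|\mathcal B)$. Lemma 2.1 gives $\operatorname{dist}(y,\mathcal F_W(x+h))\le L\|h\|$. Otherwise (3.10) bounds this distance by $c(2\|x\|+\|h\|)\le(2L+5c)\|h\|$.

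(ii) By (3.9), $\langle\zeta_\lambda,u\rangle<0$ for all nonzero $\lambda\in\Lambda^0$. By separation, there is $w$ with $\nabla P(u,w)\in\operatorname{int}\Gamma$. Since (B) fails, there is $v\ne0$ with $\nabla_yP\,v\in\Gamma$, and we may take $\|v\|$ small. Then, for small $t>0$,
$$P(tu,\sqrt t\,v+tw)=\sqrt t\,\nabla_yP\,v+t\big(\nabla P(u,w)+\tfrac12\nabla^2_{yy}P(v,v)+o(1)\big)\in\Gamma.$$
These feasible points are at distance of order $\sqrt t$ from $\mathcal F(0)$, because $0$ is isolated in $\mathcal F(0)$. ∎

**Remark 3.2.** One-point estimates such as (3.8), under second-order conditions on abnormal multipliers, are in the spirit of Gfrerer and Klatte [12]. The square-root behavior in (ii) is the familiar one under directional regularity [7, Chapter 4]. The new part is the two-point estimate in (i).

If (A) holds and (B) fails, metric subregularity fails as well, so [4, Theorem 3.3] does not apply. Indeed, let $v$ violate (B). The residual at $(\bar x,\bar y+tv)$ is $o(t)$, while by (3.8) and (3.9) the distance from this point to $\operatorname{gph}\mathcal F$ is of order $t$.

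Combining Theorem 3.2 with Proposition 2.1 gives the following result.

**Corollary 3.1.** *Let $\Gamma$ be convex, let $P$ be $C^2$, and let restricted inf-compactness hold at $\bar x$ in direction $u$. Suppose that $S(\bar x;u)\cap\Omega_u$ is nonempty, and that at each of its points either $\Lambda^0=\{0\}$ or the hypotheses of Theorem 3.2(i) hold. Then $V$ is Lipschitz around $\bar x$ in direction $u$.*

**Corollary 3.2.** *Let $\mathcal F(x)=\{y\in Y\mid g(x,y)\le0\}$, where $Y$ is compact and convex, $g$ is $C^2$, and each $\nabla^2_{yy}g_i$ is positive definite everywhere. Then $V$ is locally Lipschitz on the interior of $\operatorname{dom}\mathcal F$.*

**Proof.** Write the constraints as $(g(x,y),y)\in\mathbb R^p_-\times Y$. A nonzero abnormal multiplier has a nonzero component for $g$, so (3.6) holds. If such a multiplier exists at $\bar y$, then $\bar y$ is isolated in the convex set $\mathcal F(\bar x)$ by (3.8). Hence $\mathcal F(\bar x)=\{\bar y\}$. Compactness and feasibility near $\bar x$ now give inner semicontinuity. Apply Corollary 3.1 with $u=0$. ∎

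## 4. Application to special cases

### 4.1. Conic programs

Let $K$ be a closed convex semialgebraic cone, let $e\in\operatorname{int}K$, and let $Y$ be compact, convex and semialgebraic. For data $a=(A,b)$, put $\Phi(a):=\{y\in Y\mid Ay+b\in K\}$, and write $a+te$ for $(A,b+te)$.

Let $\mathcal D$ be a semialgebraic set of data on which $\Phi$ has nonempty values. Assume that $\mathcal D$ is *closed under relaxation*, that is, $\mathcal D+te\subseteq\mathcal D$ for $t\ge0$. The set $\mathcal D$ specifies which perturbations are allowed. For example, it may fix $A$ or prescribe a sparsity pattern for $A$.

**Theorem 4.1.** *For $\bar a\in\mathcal D$, the following are equivalent.*

*(a) There is $\kappa$ such that $\operatorname{dist}(y,\Phi(a))\le\kappa\operatorname{dist}(Ay+b,K)^{1/2}$ for all $y\in Y$ and all $a\in\mathcal D$ near $\bar a$.*

*(b) For every $n$, every $C^{1,1}$ map $d$ from a neighborhood of $0\in\mathbb R^n$ into $\mathcal D$ with $d(0)=\bar a$, and every locally Lipschitz $f$, the function $V(x)=\min\{f(x,y)\mid y\in\Phi(d(x))\}$ is Lipschitz around $0$.*

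*(c) The same holds whenever $n=2$, $f(x,y)=\langle c(x),y\rangle$, and $c,d$ are analytic.*

**Proof.** Theorem 3.1(i) gives (a)⇒(b), and (b)⇒(c) is trivial.

Suppose that (a) fails. Then there are $a^k\to\bar a$ in $\mathcal D$ and $y^k\in Y$, with residuals $r_k>0$, such that $\operatorname{dist}(y^k,\Phi(a^k))>k\sqrt{r_k}$. Choose $\eta>0$ with $e+\eta\mathcal B\subseteq K$, and put $t_k=\sqrt{r_k/\eta}$. Then $y^k\in\Phi(a^k+t_k^2e)$, and $t_k\to0$ because $Y$ is bounded.

Let $\vartheta(a,c):=\min\{\langle c,y\rangle\mid y\in\Phi(a)\}$, and let $c^k$ be the unit vector from $y^k$ to its projection onto $\Phi(a^k)$. Then
$$\vartheta(a^k,c^k)-\vartheta(a^k+t_k^2e,c^k)>k\sqrt\eta\,t_k.$$
So the semialgebraic set
$$\big\{(a,c,t,\mu)\ \big|\ a\in\mathcal D,\ c\in\mathbb S,\ t>0,\ \mu>0,\ \mu\big(\vartheta(a,c)-\vartheta(a+t^2e,c)\big)\ge t\big\}$$
has a point $(\bar a,\bar c,0,0)$ in its closure. Let $(a,c,t,\mu)(s)$ be a curve given by (SA3), and define
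$$d(x):=a(x_1^2)+x_2^2e\in\mathcal D,\qquad f(x,y):=\langle c(x_1^2),y\rangle.$$
For $s\ne0$ we get $V(s,0)-V(s,t(s^2))\ge t(s^2)/\mu(s^2)$. Since $\mu(s^2)\to0$, (c) fails. ∎

For linear matrix inequalities, a one-sided estimate holds with no uniformity assumption. Let $\mathcal H_-$ be the cone of negative semidefinite matrices, and let $\mathcal A$ be an affine space of symmetric matrices that meets it. The *singularity degree* of $\mathcal A$ is $0$ if $\mathcal A$ contains a negative definite matrix. Otherwise it is the least $k$ with the following property: for some nonzero $\lambda\succeq0$ orthogonal to $\mathcal A$, the space $\mathcal A':=\{Z\in\mathcal A\mid\lambda Z=0\}$, viewed as a space of forms on $\ker\lambda$, has degree $k-1$.

Sturm [24] proved that, for degree $k$,
$$\operatorname{dist}(Z,\mathcal A\cap\mathcal H_-)\le C\operatorname{dist}(Z,\mathcal H_-)^{1/2^k}$$
on bounded subsets of $\mathcal A$. Persistence improves the resulting exponent $1/2^k$.

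**Proposition 4.1.** *Let $\Gamma=\mathcal H_-$, and let $P$ be affine in $y$ with $C^{1,1}$ coefficients. Suppose that $\mathcal F(\bar x)$ is nonempty and bounded, that $P(\bar x,\mathbb R^m)$ has singularity degree $k\ge1$, and that $\mathcal F$ is inner semicontinuous at $(\bar x,y)$ for all $y\in\mathcal F(\bar x)$. Then, for $x$ near $\bar x$,*
$$\mathcal F(x)\subseteq\mathcal F(\bar x)+C\|x-\bar x\|^{1/(2^k-1)}\mathcal B,\qquad V(x)\ge V(\bar x)-C\|x-\bar x\|^{1/(2^k-1)}.$$
*In particular, both estimates are linear when $k=1$.*

**Proof.** Take $\bar x=0$. The map $\mathcal F$ has closed graph and convex values that come close to the bounded set $\mathcal F(0)$, so it is bounded near $0$. Let $\lambda$ be as in the definition of the degree. On bounded sets, $\langle\lambda,P(x,y)\rangle=\langle\zeta(y),x\rangle+O(\|x\|^2)$ with $\zeta$ affine. The left side is nonpositive on $\operatorname{gph}\mathcal F$, so inner semicontinuity forces $\zeta=0$ on $\mathcal F(0)$.

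Let $y\in\mathcal F(x)$ and $\rho:=\operatorname{dist}(y,\mathcal F(0))$. Since $\lambda$ and $P(x,y)$ are semidefinite,
$$\|\lambda P(x,y)\|^2\le C|\langle\lambda,P(x,y)\rangle|\le C(\rho\|x\|+\|x\|^2).$$
Hence $P(0,y)$ is within $C(\rho\|x\|+\|x\|^2)^{1/2}$ of both $\mathcal A'$ and $\mathcal H_-$. Apply Sturm's bound to its projection onto $\mathcal A'$. The affine map $P(0,\cdot)$ is injective because $\mathcal F(0)$ is bounded, so we get $\rho\le C(\rho\|x\|+\|x\|^2)^{1/2^k}$. Thus $\rho\le\|x\|$ or $\rho^{2^k-1}\le C\|x\|$. Both estimates follow. ∎

The exponent is attained by the system $y_i^2\le y_{i+1}$ $(i<k)$, $y_k^2\le xy_1$, written with $2\times2$ blocks.

### 4.2. Additive perturbations

The value of an additively perturbed convex program is a convex function $\vartheta$ of the right-hand side. If the right-hand side depends nonlinearly on the parameter, it can touch the boundary of the domain of $\vartheta$, where the slope may be infinite.

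**Corollary 4.1.** *Let $\vartheta$ be a convex semialgebraic function on a compact convex set $Q$, and suppose that it is Hölder continuous with exponent $1/2$. Then $\vartheta\circ d$ is locally Lipschitz for every $C^{1,1}$ map $d$ from an open set into $Q$.*

**Proof.** Take $\Pi(a,y)=(a,y)$, $\Gamma=\operatorname{epi}\vartheta$, $Y=\vartheta(Q)$ and $f=y$. If $(a,y)\in Q\times Y$ is at distance $r$ from $\Gamma$, then $\vartheta(a)-y\le r+C\sqrt r$, and $r$ is bounded. So Theorem 3.1(i) applies. ∎

The choice $\vartheta(a)=-\sqrt a$ gives the Lipschitz statement of Glaeser [14]. The choice $\vartheta(A)=-\langle w,A^{1/2}w\rangle$ gives that of Freidlin [9] and Phillips and Sarason [20].

### 4.3. Nonlinear inequality and semidefinite constraints

Let $\mathcal H$ be the space of block-diagonal symmetric matrices with given block sizes, and let $\Gamma=\mathcal H_-$. Ordinary inequalities correspond to blocks of size one. Let $G:\mathbb R^m\to\mathcal H$ be the unperturbed constraint, with $G(\bar y)=0$. This normalization is reached by discarding inactive blocks and taking Schur complements.

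Now $\Lambda^0=\{\lambda\in\mathcal H\mid\lambda\succeq0,\ \nabla G(\bar y)^*\lambda=0\}$. Consider the condition
$$0\ne\lambda\in\Lambda^0,\quad v\ne0,\quad\lambda\,(\nabla G(\bar y)v)=0\quad\Longrightarrow\quad\langle\lambda,\nabla^2G(\bar y)(v,v)\rangle>0.\tag{4.1}$$
For inequalities $g_i\le0$, the matrix equation in (4.1) means that $\nabla g_i(\bar y)v=0$ whenever $\lambda_i>0$. Thus (4.1) is the strong second-order sufficient condition [18, 25], imposed on the abnormal multipliers. It is vacuous under MFCQ.

Call a $C^2$ map $P:\mathbb R^{n+m}\to\mathcal H$, for any $n$, a *persistent perturbation* if $P(\bar x,\cdot)=G$ and $\mathcal F$ is inner semicontinuous at $(\bar x,\bar y)$.

**Theorem 4.2.** *Let $G$ be $C^3$. The following are equivalent.*

*(a) Condition (4.1) holds.*

*(b) For every persistent perturbation, $\mathcal F$ has the Aubin property at $(\bar x,\bar y)$.*

*(c) For every persistent perturbation and every locally Lipschitz $f$ such that $S(\bar x)=\{\bar y\}$ and restricted inf-compactness holds, $V$ is Lipschitz around $\bar x$.*

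*The implications (a)⇒(b)⇒(c) hold when $G$ is only $C^2$.*

**Proof.** (a)⇒(b). For $\rho>0$, put $\widetilde P:=P+\rho P^2$. Near $(\bar x,\bar y)$, the constraints $P\preceq0$ and $\widetilde P\preceq0$ are equivalent. The two maps have the same abnormal multipliers, and
$$\langle\lambda,\nabla^2_{yy}\widetilde P(v,v)\rangle=\langle\lambda,\nabla^2G(\bar y)(v,v)\rangle+2\rho\,\|\lambda^{1/2}(\nabla G(\bar y)v)\|_F^2.$$
By (4.1) and compactness of $(\Lambda^0\cap\mathbb S)\times\mathbb S$, the map $\widetilde P$ satisfies (3.6) for large $\rho$. Apply Theorem 3.2(i) with $u=0$, or Robinson's condition if $\Lambda^0=\{0\}$.

(b)⇒(c). This is Proposition 2.1.

(c)⇒(a). Take $\bar y=0$, and suppose that (4.1) fails for a unit vector $v$. The set
$$\mathcal C:=\{\lambda\in\Lambda^0\mid\operatorname{tr}\lambda=1,\ \lambda(\nabla G(0)v)=0\}$$
is compact and convex. It has an extreme point $\lambda$ with $\gamma:=\frac12\langle\lambda,\nabla^2G(0)(v,v)\rangle\le0$. Let $E\in\mathcal H$ be the orthogonal projector onto the range of $\lambda$. Then $E(\nabla G(0)v)=0$.

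If $Z\in E\mathcal HE$ has trace zero and $\nabla G(0)^*Z=0$, then $\lambda\pm tZ\in\mathcal C$ for small $t$, so $Z=0$. Therefore the range of $w\mapsto E(\nabla G(0)w)E$ is the orthogonal complement of $\lambda$ in $E\mathcal HE$. So we can choose $w$ with
$$E\big(\nabla G(0)w+\tfrac12\nabla^2G(0)(v,v)\big)E=\gamma E.$$
Along the curve $y(t)=tv+t^2w$ we then have
$$EGE=\gamma t^2E+O(t^3),\qquad EG(I-E)=O(t^2),\qquad(I-E)G(I-E)=O(t).$$

For $x=(s,r)$ and $\bar x=0$, define
$$P(x,y):=G(y)-s^2(I-E)+\big(s^{10}r-s^2\|y\|^2\big)E.$$
Let $x$ be small with $s\ne0$. At $y=y(s^4)$, the two diagonal blocks of $P$ are at most $-\frac12s^{10}E$ and $-\frac12s^2(I-E)$. The off-diagonal block is $O(s^8)$. Since $s^{16}=o(s^{12})$, this point is feasible. For $s=0$, the point $0$ is feasible. Hence the perturbation is persistent.

Take $f(x,y)=\|y\|$, which satisfies the assumptions in (c). Then $V(s,0)=0$. Pairing the constraint with $\lambda$ gives $s^{10}r\le C\|y\|^2$ for feasible $y$ near $0$. So $V(s,r)\ge c|s|^5\sqrt r$ for small $r>0$, with $c>0$. Thus $V$ is not Lipschitz on any neighborhood of $0$. ∎

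### 4.4. The directional subdifferential

Consider constraints $g(x,y)\le0$, where $g$ is $C^2$ and $g(\bar x,\bar y)=0$. In this subsection $\nabla$ and $\nabla^2$ denote derivatives in $(x,y)$ at $(\bar x,\bar y)$. For $z=(u,v)$, put
$$q_\lambda(z):=\tfrac12\big\langle z,\nabla^2\langle\lambda,g\rangle z\big\rangle,\qquad\mathcal T(u):=\{v\mid\nabla g\,z\le0,\ \ q_\lambda(z)\le0\ \ \forall\lambda\in\Lambda^0\}.$$
The *tangent program* is to minimize $\nabla f(u,v)$ over $v\in\mathcal T(u)$. Let $M(u)$ be the set of all $\zeta$ for which there are $v\in\mathcal T(u)$, $\mu\ge0$ and $\lambda\in\Lambda^0$ with
$$(\zeta,0)=\nabla f+\nabla g^T\mu+\nabla^2\langle\lambda,g\rangle z,\qquad\langle\mu,\nabla g\,z\rangle=0,\qquad q_\lambda(z)=0.\tag{4.2}$$
Multiplier rules containing the Hessian term in (4.2) go back to Avakov [2]. They are used for sensitivity analysis under 2-regularity in [1].

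**Theorem 4.3.** *Let $f$ be $C^1$, let $S(\bar x)=\{\bar y\}$, and let restricted inf-compactness hold at $\bar x$. Suppose that $\Lambda^0\ne\{0\}$, that $g(\bar x,\cdot)$ satisfies (4.1), and that $\mathcal F$ is inner semicontinuous at $(\bar x,\bar y)$. Then $V$ is Lipschitz around $\bar x$, and for every $u$:*

*(i) $V'(\bar x;u)=\min\{\nabla f(u,v)\mid v\in\mathcal T(u)\}$;*

*(ii) $M(u)\subseteq\partial V(\bar x;u)$, with equality if $\mathcal T(u)$ has more than one point.*

**Proof.** Take $(\bar x,\bar y)=(0,0)$, and put $\tilde g_i=g_i+\rho g_i^2$ as in the proof of Theorem 4.2. By (3.9) with $u=0$, we have $\nabla g^T\lambda=0$ for all $\lambda\in\Lambda^0$. So $\nabla g\,z\le0$ implies $\lambda_i\nabla g_i\,z=0$ for all $i$. It follows that $\mathcal T(u)$ and $M(u)$ do not change when $g$ is replaced by $\tilde g$.

We may therefore assume that $q_\lambda$ is strongly convex in $v$ for every nonzero $\lambda\in\Lambda^0$. By Theorem 3.2 and the proof of Proposition 2.1, $\mathcal F_W$ and $V$ are Lipschitz near $0$, and $S(x)\cap W\ne\emptyset$ for small $x$.

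(i) The sets $\mathcal F_W(tu')/t$ are nonempty and uniformly bounded for small $t>0$ and $u'$ near $u$. Divide $g\le0$ by $t$, and $\langle\lambda,g\rangle\le0$ by $t^2$. This shows that their limit points, as $t\downarrow0$ and $u'\to u$, lie in $\mathcal T(u)$.

We show conversely that $\operatorname{dist}(v,\mathcal F_W(tu)/t)\to0$ for each $v\in\mathcal T(u)$. If $\mathcal T(u)$ is a singleton, this follows from the previous paragraph. Otherwise, by strong convexity, the points $v$ with $q_\lambda(z)<0$ for all nonzero $\lambda\in\Lambda^0$ are dense in $\mathcal T(u)$. For such $v$, separation gives $w$ with $\nabla_yg\,w+\frac12\nabla^2g(z,z)<0$ in every component. Then, for small $t$,
$$g(tu,tv+t^2w)=t\nabla g\,z+t^2\big(\nabla_yg\,w+\tfrac12\nabla^2g(z,z)\big)+o(t^2)\le0.$$
Thus $\mathcal F_W(tu)/t\to\mathcal T(u)$, which gives (i). Since $V$ is Lipschitz, the quotients $V_t:=(V(t\,\cdot)-V(0))/t$ converge locally uniformly to $\omega:=V'(0;\cdot)$.

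(ii) Let $\zeta\in M(u)$, with $z,\mu,\lambda$ as in (4.2). For $v'\in\mathcal T(u')$ and $z'=(u',v')$,
$$\nabla f\,z'\ge\nabla f\,z'+\langle\mu,\nabla g\,z'\rangle+q_\lambda(z')=\nabla f\,z+\langle\zeta,u'-u\rangle+q_\lambda(z'-z).$$
Hence $\omega(u')\ge\omega(u)+\langle\zeta,u'-u\rangle-C\|u'-u\|^2$. For $t_k\downarrow0$, let $u^k$ minimize $V_{t_k}-\langle\zeta,\cdot\rangle+(C+1)\|\cdot-u\|^2$ over $u+\mathcal B$. Then $u^k\to u$, and $\zeta-2(C+1)(u^k-u)\in\widehat\partial V(t_ku^k)$ for large $k$. So $\zeta\in\partial V(0;u)$.

Conversely, suppose that $\mathcal T(u)$ is not a singleton. Let $\zeta^k\in\widehat\partial V(t_ku^k)$, with $t_k\downarrow0$, $u^k\to u$ and $\zeta^k\to\zeta$. Choose $t_kv^k\in S(t_ku^k)\cap W$. Along a subsequence, $z^k:=(u^k,v^k)\to z=(u,v)$ with $v\in\mathcal T(u)$.

There is a $C^1$ local minorant $\psi_k$ of $V$ that touches $V$ at $t_ku^k$ with gradient $\zeta^k$ [23, Proposition 8.5]. So $t_kz^k$ locally minimizes $f-\psi_k$ subject to $g\le0$. The Fritz John conditions give $(\alpha_k,\nu^k)\ge0$, not zero, with
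$$\alpha_k(\zeta^k,0)=\alpha_k\nabla f(t_kz^k)+\nabla g(t_kz^k)^T\nu^k,\qquad\langle\nu^k,g(t_kz^k)\rangle=0.$$
Among the elements of $\Lambda^0$ that are at most $\nu^k$ componentwise, choose one with the largest sum of components and call it $\lambda^k/t_k$. Put $\mu^k:=\nu^k-\lambda^k/t_k\ge0$. By maximality, the support of $\mu^k$ does not contain the support of any nonzero element of $\Lambda^0$.

Rescale so that $\|(\alpha_k,\mu^k,\lambda^k)\|=1$, and pass to a limit $(\alpha,\mu,\lambda)$. Since $\nabla g^T\lambda^k=0$, Taylor's formula gives
$$\alpha(\zeta,0)=\alpha\nabla f+\nabla g^T\mu+\nabla^2\langle\lambda,g\rangle z,\qquad\langle\mu,\nabla g\,z\rangle=q_\lambda(z)=0.$$

Suppose that $\alpha=0$. If also $\lambda=0$, then $\mu$ is a nonzero element of $\Lambda^0$ whose support lies in that of $\mu^k$ for large $k$. This was excluded. If $\lambda\ne0$, the strongly convex function $\langle\mu,\nabla g(u,\cdot)\rangle+q_\lambda(u,\cdot)$ attains its minimum $0$ at $v$. It is nonpositive on $\mathcal T(u)$, so $\mathcal T(u)=\{v\}$, contrary to our assumption. Hence $\alpha>0$, and $\zeta\in M(u)$. ∎

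**Example 4.1.** Minimize $y$ subject to $y^2\le\|x\|^2$, at $(\bar x,\bar y)=(0,0)$. There is no Lagrange multiplier, so the multiplier set in the estimate of [4, Theorem 3.1] is empty. For $u\ne0$ we have $\mathcal T(u)=[-\|u\|,\|u\|]$. System (4.2) gives $v=-\|u\|$ and $\lambda=1/(2\|u\|)$. So $\partial V(0;u)=\{-u/\|u\|\}$, in agreement with $V(x)=-\|x\|$.

**Remark 4.1.** When $\mathcal T(u)$ is a singleton, no formula in terms of the first two derivatives of the data can hold in general. Minimize $y$ subject to $y^2\le x_1^2$, and then subject to $y^2\le x_1^2+x_2^4$. The two problems agree to second order at the origin. For $u=(0,1)$, the set $\partial V(0;u)$ equals $\{-1,1\}\times\{0\}$ for the first problem and $[-1,1]\times\{0\}$ for the second.
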